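# A Corrected Consistency Theorem for the Probabilistic Integration of Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper re-examines the consistency theorem for the Gaussian process solver of Chkrebtii, Campbell, Girolami and Calderhead (2014). The theorem cannot be proved at its stated strength, because it is false. With all of its hypotheses in force, the solver applied to $u'=1$, $u(0)=0$ can converge to $0.70\ldots$ at $t=1$. We give a short, elementary proof of a corrected statement. Take the uniform kernel with length-scale $\lambda$, on quasi-uniform grids with maximum step $h\le 2\lambda$. As $h$, $\lambda$ and the prior variance tend to zero, the solver converges for every Lipschitz initial value problem if and only if $h/\lambda\to0$. We also identify the limit for equally spaced grids and the recommended scaling $\lambda=ch$, for stationary covariances with integrable decay and positive integral. It solves $u'=\gamma f(t,u)$ for a constant $0<\gamma<1$, so dividing the model evaluations by $\gamma$ restores consistency.

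**Keywords:** Bayesian Numerical Analysis, Gaussian Processes, Bayesian Quadrature, Initial Value Problems, Consistency.

## 1 Probabilistic Solution of Initial Value Problems

Inference for a differential equation model nearly always rests on a discretised solution. A probabilistic solver reports the effect of discretisation as a distribution over trajectories, which should concentrate on the exact solution as the grid is refined. We study this requirement for the scalar problem

$$u'(t)=f(t,u(t)),\quad t\in[a,b],\qquad u(a)=u_0. \tag{1}$$

Throughout, $f$ is continuous in $t$ and Lipschitz in $u$, with a constant $L$ independent of $t$. The exact solution is $u^*$. A solver with random output $u$ is *consistent* if $\mathrm E|u(t)-u^*(t)|\to0$ for every $t$.

Theorem 8.4 of Chkrebtii, Campbell, Girolami and Calderhead (2014), henceforth CCGC, asserts that their Algorithm 1 is consistent. The limit is taken as the maximum step $h$ tends to zero, with length-scale $\lambda=O(h)$ and prior variance $\alpha^{-1}=O(h)$. The solution must lie in a Hilbert space of full prior measure and have bounded second order Taylor remainders, which means that $(u^*)'$ is Lipschitz. The kernel must satisfy two variance bounds, numbered (23) and (24) there.

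### 1.1 Overview of Earlier Work

The solver develops a proposal of Skilling (1991). The journal version of CCGC (Chkrebtii et al., 2016) states convergence at rate $O(h)$ for a variant that treats the model evaluations as exact. We know of no other convergence proof for these algorithms. Different solvers are analysed by Conrad et al. (2017), who perturb classical methods, and by Kersting et al. (2020), who study filters with Markov priors. Schober et al. (2014) observed that a squared exponential prior, with evaluations at the predictive mean, does not attain the order of Euler's method.

Our tools are standard. The link between Gaussian solvers and Bayesian quadrature appears in Tronarp et al. (2019). The optimality of Bayesian quadrature weights, the Cauchy–Schwarz error bound, and the role of noise as a penalty on the weights are reviewed by Briol et al. (2019) and Kanagawa et al. (2018). Our stability lemma is the classical Gronwall argument for Volterra quadrature methods (Linz, 1985), taken in mean square. The failure we describe is related to the saturation of kernel approximations whose width is proportional to the mesh size (Maz'ya and Schmidt, 1996).

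### 1.2 Contributions of the Paper

Section 3.1 gives a counterexample to Theorem 8.4 of CCGC. We prove three results in its place.

1. **A corrected theorem with a short proof (Theorem 5.2).** Take the uniform kernel, quasi-uniform grids and $h/2\le\lambda\le1$. If $(u^*)'$ is Lipschitz, the unmodified Algorithm 1 satisfies
$$\sup_t\big(\mathrm E|u(t)-u^*(t)|^2\big)^{1/2}\le C\Big(\frac h\lambda+\frac h{\sqrt\alpha}\Big).$$
As $h,\lambda,\alpha^{-1}\to0$, it is consistent for every problem (1), with no further smoothness assumption, exactly when $h/\lambda\to0$.

2. **The limit under the recommended scaling (Theorem 5.3).** Take equally spaced grids, $\lambda=ch$, bounded $\alpha^{-1}$, and a kernel satisfying condition (K) below, as both kernels of CCGC do. The solver converges to the solution of $u'=\gamma f(t,u)$, where $0<\gamma<1$. It becomes consistent if $f$ is divided by $\gamma$, or if $c\to\infty$ sufficiently slowly.

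3. **Exact evaluations (Proposition 5.5).** Take the same grids and scaling, and either kernel of CCGC. For nonconstant $u^*$ with Lipschitz derivative, the variant with exact evaluations is consistent precisely for the uniform kernel with $2c$ an integer. Its error is then $O(h)$.

These results do not cover arbitrary grids, or the squared exponential kernel with arbitrary growth of $\lambda/h$.

### 1.3 Structure of the Paper

Section 2 rewrites the solver as a quadrature rule, and Section 3 works through examples. Section 4 compares the argument with the original one. Formal statements and proofs are in the Appendix, where the proof of the corrected theorem occupies Sections 5.1 and 5.2.

## 2 The Solver as a Quadrature Rule

Write $T=b-a$, $|x|$ for the Euclidean norm, and $\|X\|=(\mathrm EX^2)^{1/2}$. A grid $a=s_1<\dots<s_N=b$ with maximum step $h$ is *quasi-uniform* if every step is at least $\beta h$, for a fixed $\beta>0$. In that case $Nh\le2T/\beta$. Set $s_{N+1}=b$, and call a pair $(n,t)$ *admissible* if $1\le n\le N$ and $a\le t\le s_{n+1}$.

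### 2.1 Prior Specification

We take the constant prior mean $u_0$ for the state, which is the default in CCGC. Let $R_\lambda(t,z)=r((t-z)/\lambda)$ with $0\ne r\in L^2(\mathbb R)$, and let $W$ be a two-sided Brownian motion. The centred prior derivative and state are

$$v(t)=\alpha^{-1/2}\int R_\lambda(t,z)\,dW(z),\qquad V(t)=\int_a^tv(s)\,ds.$$

Then $\operatorname{cov}(v(t),v(s))=\sigma^2k((t-s)/\lambda)$, where $\sigma^2=\alpha^{-1}\lambda\int r^2$. The function $k$ is even, continuous and positive definite, with $k(0)=1$. The two kernels of CCGC are as follows, where $\hat k(\omega)=\int k(x)e^{-i\omega x}dx$.

| Kernel | $r(x)$ | $k(x)$ | $\hat k(\omega)$ |
|---|---|---|---|
| Uniform | $\mathbb 1\{\lvert x\rvert<1\}$ | $(1-\lvert x\rvert/2)_+$ | $2(\sin\omega/\omega)^2$ |
| Squared exponential | $e^{-x^2/2}$ | $e^{-x^2/4}$ | $2\sqrt\pi\,e^{-\omega^2}$ |

Both satisfy the following condition.

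**(K)** The function $|k|$ has an integrable majorant that is nonincreasing in $|x|$, and $\mu:=\int k>0$.

### 2.2 Sequential Sampling

Introduce auxiliary observations $Y_j=v(s_j)+\eta_j$. The errors $\eta_j\sim\mathcal N(0,\Lambda_j)$ are independent of each other and of $W$. Their variances are the mismatch variances of Algorithm 1,

$$\Lambda_1=0,\qquad \Lambda_j=\operatorname{var}\big(v(s_j)\mid Y_1,\dots,Y_{j-1}\big),\quad j\ge2. \tag{2}$$

For a given pair $(n,t)$, put $Y=(Y_1,\dots,Y_n)$ and

$$B_n=\operatorname{cov}(Y),\qquad q=\operatorname{cov}(Y,V(t)),\qquad w=B_n^{-1}q,\qquad D=V(t)-w\cdot Y.$$

The matrix $B_n$ is invertible because distinct translates of $r$ are linearly independent. We write $w^n(t)$ and $D^n(t)$ when the pair matters. Since $D$ is orthogonal to $Y_1,\dots,Y_n$,

$$\|V(t)-x\cdot Y\|^2=\|D\|^2+\|(w-x)\cdot Y\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

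In this notation, Algorithm 1 starts at $U_1=u_0$ and computes

$$u^n(t)=u_0+\sum_{j\le n}w_j^n(t)f(s_j,U_j)+\xi^n(t),\qquad U_{n+1}=u^n(s_{n+1}), \tag{4}$$

where $\xi^n$ is a fresh independent copy of the process $D^n$. Its output is $u=u^N$.

Rescaling the prior variance multiplies every $\Lambda_j$, $B_n$ and $q$ by the same factor. Hence *the weights do not depend on $\alpha$*, while $\|D\|$ is proportional to $\alpha^{-1/2}$.

## 3 Examples

### 3.1 A Counterexample to the Original Theorem

Take $f\equiv1$ on $[0,1]$ and $u_0=0$, so that $u^*(t)=t$. Use an equally spaced grid and the uniform kernel, with $\lambda=h$ and $\alpha^{-1}=h^3$.

All hypotheses of Theorem 8.4 hold. The Sobolev space $H^1[0,1]$ contains $u^*$ and has full prior measure. Conditions (23) and (24) of CCGC require that

$$\mathrm{RR}(t,t)-\frac{\mathrm{RR}(t+d,t)^2}{\mathrm{RR}(t,t)}\qquad\text{and}\qquad \mathrm{QQ}(t,t)-\frac{\mathrm{QR}(t+d,t)\,\mathrm{QR}^\dagger(t+d,t)}{\mathrm{RR}(t,t)}$$

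be $O(h^4)$, where RR, QQ and QR are the covariances and cross-covariance of $v$ and $V$. On $[0,1]$ each of these is bounded by $\mathrm{RR}(t,t)=\sigma^2=2h^4$, so both conditions hold. If they are required for every choice $\alpha^{-1}=O(h)$, replace $R_\lambda$ by $\lambda R_\lambda$, which leaves the weights unchanged.

To compute $w=w^N(1)$ we may rescale to $\sigma=1$. Then $B_N$ is tridiagonal, with diagonal entries $1+\Lambda_j$ and adjacent entries $1/2$. Equation (2) gives

$$\Lambda_2=\tfrac34,\qquad \Lambda_{j+1}=1-\frac1{8\Lambda_j},\quad j\ge2,$$

so $\Lambda_j$ increases to $\ell=(2+\sqrt2)/4$. Also $0\le q_j\le2h$, and $q_j=2h$ for all but four indices.

In each row of $B_N$, the diagonal entry exceeds the sum of the others by at least $1/2$. Hence $|w_j|\le4h$. Summing the equations $B_Nw=q$ now gives $\sum_j(2+\Lambda_j)w_j=2+O(h)$, and therefore

$$\mathrm E\,u(1)=\sum_jw_j\longrightarrow\frac2{2+\ell}=\frac8{10+\sqrt2}\approx0.701.$$

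Since $u^*(1)=1$, the solver is inconsistent.

### 3.2 Other Settings

The Appendix gives the factor multiplying $f$ in other cases. For the uniform kernel with $\lambda=h/2$, a setting discussed in Section 8.2 of CCGC, it is $1/2$.

With exact evaluations, that is, with every $\Lambda_j$ set to zero, the uniform kernel with $\lambda=5h/4$ gives $25/26$. The squared exponential kernel with exact evaluations and $\lambda=h$ gives a factor of about $1-2e^{-4\pi^2}$. In that last case the bias is of order $10^{-17}$ and has no practical importance.

## 4 Discussion

### 4.1 Relationship to the Original Argument

Two steps of the proof in CCGC are not valid. First, the mismatch variances are replaced by zero because they are small, although by (2) each is as large as the predictive variance to which it is added. Second, after their equation (22), a ratio of posterior variances is absorbed into $O(h^2)$, although their lemmas bound the denominator only from above. More basically, conditions (23) and (24) can be met by shrinking the prior variance, and this does not affect the weights.

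Our proof of convergence never follows the posterior mean from one update to the next. It inserts Euler's weights into (3). This one comparison bounds the posterior variance, the size of the weights, and the quadrature error. It needs no recursive matrix inverses, folded normal distributions or Taylor expansions. It also avoids the steady state analysis used for filters by Kersting et al. (2020). A steady state enters only in Theorem 5.3, where it identifies $\gamma$.

### 4.2 Outlook

We do not know whether quasi-uniformity can be removed from Theorem 5.2. Nor do we know how fast $\lambda/h$ may grow when Algorithm 1 is used with the squared exponential kernel.

## References

Briol, F.-X., C. J. Oates, M. Girolami, M. A. Osborne, and D. Sejdinovic (2019). Probabilistic integration: a role in statistical computation? *Statistical Science 34*, 1–22.

Chkrebtii, O. A., D. A. Campbell, M. A. Girolami, and B. Calderhead (2014). Bayesian uncertainty quantification for differential equations. arXiv:1306.2365, version dated April 28, 2014.

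Chkrebtii, O. A., D. A. Campbell, B. Calderhead, and M. A. Girolami (2016). Bayesian solution uncertainty quantification for differential equations. *Bayesian Analysis 11*, 1239–1267.

Conrad, P. R., M. Girolami, S. Särkkä, A. Stuart, and K. Zygalakis (2017). Statistical analysis of differential equations: introducing probability measures on numerical solutions. *Statistics and Computing 27*, 1065–1082.

Kanagawa, M., P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

Kersting, H., T. J. Sullivan, and P. Hennig (2020). Convergence rates of Gaussian ODE filters. *Statistics and Computing 30*, 1791–1816.

Linz, P. (1985). *Analytical and Numerical Methods for Volterra Equations.* SIAM.

Maz'ya, V. and G. Schmidt (1996). On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis 16*, 13–29.

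Rudin, W. (1987). *Real and Complex Analysis* (Third ed.). McGraw-Hill.

Schober, M., D. Duvenaud, and P. Hennig (2014). Probabilistic ODE solvers with Runge-Kutta means. *Advances in Neural Information Processing Systems 27*.

Skilling, J. (1991). Bayesian solution of ordinary differential equations. In *Maximum Entropy and Bayesian Methods, Seattle*, pp. 23–37. Kluwer.

Tronarp, F., H. Kersting, S. Särkkä, and P. Hennig (2019). Probabilistic solutions to ordinary differential equations as nonlinear Bayesian filtering: a new perspective. *Statistics and Computing 29*, 1297–1315.

## 5 Appendix

### 5.1 From Quadrature to Differential Equations

**Lemma 5.1** (Stability)**.** *Let $\psi:[a,b]\to\mathbb R$ satisfy $\psi(a)=u_0$. Suppose that for every admissible pair,*

$$|w|^2\le\frac MN,\qquad \|D\|\le\varepsilon,\qquad \Big|u_0+\sum_{j\le n}w_jf(s_j,\psi(s_j))-\psi(t)\Big|\le\varepsilon.$$

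*Then $\sup_t\|u(t)-\psi(t)\|\le\sqrt3\,e^{ML^2}\varepsilon$.*

*Proof.* By (4), the independence of $\xi^n$ and the Cauchy–Schwarz inequality, every admissible pair satisfies

$$\|u^n(t)-\psi(t)\|^2\le F_n:=3\varepsilon^2+\frac{2ML^2}N\sum_{j\le n}\|U_j-\psi(s_j)\|^2.$$

Taking $t=s_{n+1}$ gives $F_{n+1}\le(1+2ML^2/N)F_n$. Since $F_1=3\varepsilon^2$, we obtain $F_N\le3\varepsilon^2e^{2ML^2}$. □

### 5.2 Consistency for the Uniform Kernel

**Theorem 5.2** (Consistency)**.** *Run Algorithm 1 with the uniform kernel on quasi-uniform grids, with $h/2\le\lambda\le1$.*

*(i) If $g=(u^*)'$ is Lipschitz, then*
$$\sup_t\|u(t)-u^*(t)\|\le C\big(h/\lambda+h/\sqrt\alpha\big),$$
*where $C$ depends only on $T$, $\beta$, $L$ and $g$.*

*(ii) Along a sequence with $h,\lambda,\alpha^{-1}\to0$, the solver is consistent for every problem (1) if and only if $h/\lambda\to0$. Convergence then holds in mean square, uniformly in $t$.*

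*Proof.* We analyse the weights with $\alpha=1$, so that $v(s)=W(s+\lambda)-W(s-\lambda)$.

*Step 1: the mismatch variances are of order $h$.* Observing a Gaussian variable with an error of equal variance halves its variance. Also $\|v(s_{j+1})-v(s_j)\|^2\le2h$. The triangle inequality therefore gives

$$\sqrt{\Lambda_{j+1}}\le\sqrt{\Lambda_j/2}+\sqrt{2h},$$

and $\Lambda_j\le25h$ follows by induction.

For $j\ge2$, the variable $v(s_j)$ contains the Brownian increment over $(s_{j-1}+\lambda,s_j+\lambda)$. This increment is independent of the rest of $v(s_j)$ and of all earlier observations, so $\Lambda_j\ge\beta h$. Similarly, the increment over $(s_1-\lambda,s_2-\lambda)$ occurs in $Y_1$ alone. Hence, for $d\in\mathbb R^n$,

$$\|d\cdot Y\|^2\ge\beta h\,d_1^2+\sum_{j\ge2}\Lambda_jd_j^2\ge\beta h|d|^2. \tag{5}$$

*Step 2: comparison with Euler's weights.* Fix an admissible pair. For $j\le n$, let $x_j$ be the length of the cell $[s_j,s_{j+1})\cap[a,t]$. Then $\sum_jx_j=t-a$ and $|x|^2\le Th$. We have

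$$V(t)-\sum_jx_jv(s_j)=\int G(z)\,dW(z),$$

where $G(z)$ is the error of this Riemann sum for the indicator of $(z-\lambda,z+\lambda)$. Only the cells containing $z\pm\lambda$ contribute, so $|G|\le2h$. Moreover, $G$ vanishes outside $[a-1,b+1]$. By (3) and (5),

$$\|D\|^2+\beta h|w-x|^2\le\int G^2+\sum_j\Lambda_jx_j^2\le(29T+8)h^2.$$

Thus $\|D\|\le Ch$ and $|w|^2\le Ch\le M/N$, with constants depending only on $T$ and $\beta$.

*Step 3: the quadrature error.* Let $g$ be any Lipschitz function on $[a,b]$. Extend it to a Lipschitz function on $\mathbb R$ supported in $[a-1,b+1]$, and define

$$\zeta(z)=\sum_{i\ge0}g'\big(z-(2i+1)\lambda\big),\qquad \Phi=\int_{a-1}^{b+1}\zeta\,dW.$$

At most $1+(T+2)/(2\lambda)$ terms of the sum are nonzero, so $\|\Phi\|\le C/\lambda$. By telescoping, $\operatorname{cov}(v(s),\Phi)=\int_{s-\lambda}^{s+\lambda}\zeta=g(s)$ for $s\in[a,b]$. Hence

$$\Big|\int_a^tg-\sum_jw_jg(s_j)\Big|=|\operatorname{cov}(D,\Phi)|\le Ch/\lambda. \tag{6}$$

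For general $\alpha$ the weights are the same and $\|D\|\le Ch/\sqrt\alpha$. Lemma 5.1 with $\psi=u^*$ now proves (i).

Since $\sum_j|w_j|\le\sqrt M$, we may approximate any continuous $g$ uniformly by Lipschitz functions in (6). Its quadrature error then tends to zero, uniformly over admissible pairs, when $h/\lambda\to0$. Lemma 5.1 gives sufficiency in (ii).

*Necessity in (ii).* Take $f\equiv1$ and $(n,t)=(N,b)$. Consistency implies $\Delta:=T-\sum_jw_j\to0$. Again normalise $\alpha=1$, and put $\Phi=W(b+\lambda)-W(a-\lambda)$. Then $\operatorname{cov}(v(s),\Phi)=2\lambda$ on $[a,b]$, so $\operatorname{cov}(D,\Phi)=2\lambda\Delta$.

The variable $V(b)-2\lambda\Phi$ is the Wiener integral of a function bounded by $2\lambda$ and supported within distance $\lambda$ of $\{a,b\}$. Its norm is therefore at most $4\lambda^{3/2}$, and

$$\|D\|^2=\operatorname{cov}(D,V(b))\le4\lambda^2\Delta+4\lambda^{3/2}\|D\|.$$

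This forces $\|D\|=o(\lambda)$. On the other hand,

$$\|D\|^2\ge\sum_{j\ge2}\Lambda_jw_j^2\ge\frac{\beta h}N\Big(\sum_{j\ge2}w_j\Big)^2\ge\frac{\beta^2h^2}{2T}(T-\Delta-w_1)^2.$$

Since $w_1\to0$ by Step 2, we conclude that $h=o(\lambda)$. □

### 5.3 The Limit for a Length-Scale Proportional to the Step

From now on, assume (K), equally spaced grids, and $\lambda=ch$ with $c>0$ fixed. Poisson summation gives

$$S(\theta):=\sum_{j\in\mathbb Z}k(j/c)e^{-ij\theta}=c\sum_{m\in\mathbb Z}\hat k\big(c(\theta+2\pi m)\big). \tag{7}$$

To justify this, note that by (K) the periodisation of $x\mapsto k(x/c)e^{-i\theta x}$ is continuous. Its Fourier coefficients are the nonnegative terms on the right, so Fejér's theorem gives (7). In particular $S$ is continuous and nonnegative, and $S(0)\ge c\mu$.

After rescaling to $\sigma=1$, neither $\Lambda_n$ nor $B_n$ depends on $h$. Lemma 5.4 below shows that $\Lambda_n\to\ell\in(0,1]$ and that $B_n\succeq\delta I$ for some $\delta>0$ independent of $n$. Define

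$$\gamma=\frac{c\mu}{S(0)+\ell}\in(0,1).$$

**Theorem 5.3** (Limit)**.** *Under these assumptions, let $h\to0$ with $\alpha^{-1}$ bounded. Then $\sup_t\|u(t)-u_\gamma(t)\|\to0$, where*
$$u_\gamma'=\gamma f(t,u_\gamma),\qquad u_\gamma(a)=u_0.$$
*Furthermore:*

*(a) Algorithm 1 is inconsistent whenever $u^*$ is nonconstant.*

*(b) Algorithm 1 run with $f/\gamma$ in place of $f$ is consistent for every problem (1).*

*(c) There is a function $c(h)\to\infty$, independent of $f$ and with $hc(h)\to0$, such that Algorithm 1 with $\lambda=c(h)h$ is consistent for every problem (1).*

*Proof.* Compute the weights with $\sigma=1$. For an admissible pair, put $x_j=\gamma h\,\mathbb 1\{s_j<t\}$. Then

$$\frac{(q-B_nx)_j}h=\int_{(a-s_j)/h}^{(t-s_j)/h}k(y/c)\,dy-\gamma\sum_{i:\,s_i<t}k\Big(\frac{i-j}c\Big)-\gamma\Lambda_j\mathbb 1\{s_j<t\}.$$

These residuals are uniformly bounded. Consider the indices for which $s_j$ is more than $ph$ from both $a$ and $t$, and let $p\to\infty$. If $s_j<t$, the residual tends to $c\mu-\gamma S(0)-\gamma\ell=0$. If $s_j>t$, each term tends to zero. Both limits are uniform in $h,n,t,j$, and at most $3p+2$ indices are excluded. Hence, uniformly over admissible pairs,

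$$|w-x|^2\le\delta^{-2}|q-B_nx|^2=o(Nh^2)=o(1/N). \tag{8}$$

It follows that $|w|^2=O(1/N)$ and $\sum_j|w_j-x_j|\to0$. For every continuous $g$, we therefore have $\sum_jw_jg(s_j)\to\gamma\int_a^tg$ uniformly. On the original scale,

$$\|D\|^2\le\|V(t)\|^2\le\sigma^2\lambda T\int|k|=O(\lambda^2/\alpha). \tag{9}$$

Lemma 5.1 with $\psi=u_\gamma$ proves the first assertion.

If $u_\gamma=u^*$, then $(1-\gamma)(u^*)'=0$, which gives (a). Applying the first assertion to $f/\gamma$ gives (b).

For (c), the Riemann sums $S(0)/c$ tend to $\mu$ by (K), and $\ell\le1$. Thus $\gamma\to1$ as $c\to\infty$. Let $c(h)\to\infty$ through the integers, so slowly that $hc(h)\to0$ and $N\sup_{n,t}|w-x|^2\to0$. This is possible by (8). Lemma 5.1 then applies with $\psi=u^*$. □

### 5.4 Covariance Properties

We use the uniqueness theorem of F. and M. Riesz (Rudin, 1987, Theorem 17.18): if $0\ne z\in\ell^2(\mathbb N_0)$, then $\sum_{j\ge0}z_je^{ij\theta}\ne0$ for almost every $\theta$.

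**Lemma 5.4** (Steady State)**.** *In the setting of Section 5.3, with $\sigma=1$, the sequence $\Lambda_n$ converges to some $\ell\in(0,1]$. There is also a $\delta>0$ such that $B_n\succeq\delta I$ for all $n$.*

*Proof.* On $\ell^2(\mathbb N_0)$ define

$$\mathcal K(z)=\sum_{i,j}z_iz_jk\Big(\frac{i-j}c\Big)=\frac1{2\pi}\int_{-\pi}^\pi S(\theta)\Big|\sum_jz_je^{ij\theta}\Big|^2d\theta.$$

This form is nonnegative and bounded by $\Gamma^2|z|^2$, where $\Gamma^2=\max S$. It is therefore weakly lower semicontinuous. Since $S>0$ on an interval, the Riesz theorem gives $\mathcal K(z)>0$ for $z\ne0$. The triangle inequality for $\mathcal K^{1/2}$ gives, for any index $p$,

$$|z_p|\le\mathcal K(z)^{1/2}+\Gamma\Big(\sum_{i\ne p}z_i^2\Big)^{1/2}. \tag{10}$$

By (2), for $n\ge2$,

$$\Lambda_n=\min\Big\{\mathcal K(z)+\sum_{i=1}^{n-2}\Lambda_{n-i}z_i^2\;:\;z_0=1,\ z_i=0\text{ for }i\ge n\Big\}\le1. \tag{11}$$

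*Lower bounds.* By weak compactness,
$$\varepsilon:=\min\{\mathcal K(z):z_0=1,\ |z|\le3+2\Gamma\}>0.$$
Let $z$ attain (11). If $\sum_{i=1}^{n-2}z_i^2\ge1$, then $\Lambda_n\ge\min_{2\le j<n}\Lambda_j$. Otherwise (10) with $p=n-1$ gives $|z|\le3+2\Gamma$, so $\Lambda_n\ge\varepsilon$. By induction, $\Lambda_n\ge\varepsilon$ for all $n\ge2$.

Consequently $x^\top B_nx\ge\mathcal K(x)+\varepsilon\sum_{j\ge2}x_j^2$. Bounding $x_1$ by (10) gives $B_n\succeq\delta I$, with $\delta$ independent of $n$.

*Convergence.* Let $\ell_-$ and $\ell_+$ be the lower and upper limits of $\Lambda_n$. The minimisers in (11) are bounded, by the lower bound just proved and (10). Along a subsequence on which $\Lambda_n\to\ell_-$, they converge weakly to some $z$ with $z_0=1$. Put $\rho=\sum_{i\ge1}z_i^2$. Lower semicontinuity and Fatou's lemma give

$$\ell_-\ge\mathcal K(z)+\ell_-\rho,$$

and in particular $\rho<1$. Using the truncations of the same $z$ as competitors in (11) gives $\ell_+\le\mathcal K(z)+\ell_+\rho$. Hence $\ell_+\le\mathcal K(z)/(1-\rho)\le\ell_-$. □

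### 5.5 Exact Model Evaluations

**Proposition 5.5** (Exact Evaluations)**.** *Replace (2) by $\Lambda_j=0$ for all $j$. Take equally spaced grids, $\lambda=ch$ with $c$ fixed, and bounded $\alpha^{-1}$.*

*(i) For the squared exponential kernel, and for the uniform kernel with $2c\notin\mathbb N$, the solver converges in mean square to $u_{\gamma_0}$, where $\gamma_0=c\mu/S(0)<1$.*

*(ii) For the uniform kernel with $2c\in\mathbb N$, if $(u^*)'$ is Lipschitz, then $\sup_t\|u(t)-u^*(t)\|=O(h)$.*

*Proof.* (i) In these cases no two consecutive terms on the right of (7) vanish, and $\hat k(2\pi c)>0$. Thus $\min S>0$ and $S(0)>c\mu$. The proof of Theorem 5.3 applies with $\ell=0$ and $\delta=\min S$.

(ii) Put $m=2c$. For $y\in\mathbb R^n$ we have $w\cdot y=\int_a^tI$, where $I(s)=\mathrm E[v(s)\mid Y=y]$. This function is a combination of triangular functions whose knots lie on $a+h\mathbb Z$. It is therefore linear on each cell, and $I(s_j)=y_j$ for $j\le n$. We claim that

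$$|I(s_n+h)|\le(2+\sqrt{2m})\,\tau,\qquad \tau:=|y_1|+\sum_{j<n}|y_{j+1}-y_j|. \tag{12}$$

Write $v(s_j)=Z_j+\dots+Z_{j+m-1}$, where the $Z_i$ are independent, identically distributed Gaussian increments. The conditional mean $z$ of $(Z_1,\dots,Z_{n+m-1})$ is the solution of least norm of

$$z_j+\dots+z_{j+m-1}=y_j,\qquad j\le n,$$

and $I(s_n+h)=y_n-z_n$. Every solution satisfies $z_{j+m}-z_j=y_{j+1}-y_j$, so its entries within one residue class modulo $m$ differ by at most $\tau$.

The solution whose first $m$ entries are $(y_1,0,\dots,0)$ has all entries bounded by $\tau$. The entries of $z$ therefore have mean square at most $\tau^2$. The residue class of $n$ contains at least a fraction $1/(2m)$ of the indices, so it contains an entry of modulus at most $\sqrt{2m}\,\tau$. Thus $|z_n|\le(1+\sqrt{2m})\tau$, which proves (12).

Taking $y$ to be a coordinate vector now gives $|w_j|=O(h)$. Taking $y_j=(u^*)'(s_j)$ gives a quadrature error of $O(h)$, because linear interpolation has error $O(h)$ on $[a,s_n]$ and (12) controls the remaining cell. Finally $\|D\|=O(h)$ by (9), and Lemma 5.1 completes the proof. □
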